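\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{A Phase Transition in Particle Likelihood and Score Estimation\\[0.2cm] for a Class of Continuous-Time State Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gradient methods for partially observed diffusions run a particle filter for a long time at parameters that did not generate the data. We determine what this filter computes when the signal is an elliptic diffusion on $\R^d$ with bounded coefficients and a geometric drift condition, and the observation function has compact support. For every time horizon, the expected log-likelihood estimate of the bootstrap filter with $N$ particles lies between the expected log-likelihoods of the model restricted to two balls with radii proportional to $\log N$, up to $N^{-c}$ per unit time. The error per unit time therefore always tends to zero. It is polynomial in $N$ when the average log-likelihood exceeds a threshold set by the drift, as it does at the true parameter. For the scalar hyperbolic diffusion we show that the threshold is exact, and that the average log-likelihood equals it on an open set of parameters with weak drift and large observation gain. On that set the errors per unit time of the particle log-likelihood and of the particle drift score are of order $(\log N)^{-2}$. Recursive maximum likelihood for the gain, started there with small steps, stalls even with the exact score. For other bounded drifts, convergence in $N$ can be arbitrarily slow.\\
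\noindent\textbf{Keywords}: Score Function, Particle Filter, Recursive Maximum Likelihood, Phase Transition.\\
\noindent\textbf{AMS subject classifications}: 65C05, 65C35, 60G35, 62M05, 60K37
\end{abstract}

\section{Introduction}

We study likelihood inference for a hidden diffusion that is observed continuously in white noise. Beskos, Crisan, Jasra, Kantas and Ruzayqat \cite{beskos} estimate the score of such a model with particles and use the estimate in a stochastic gradient recursion. Their signal lives on $\R^d$, and both its drift and the observation function are bounded. They conjecture that accuracy $\epsilon$ can be reached at a cost of $\mathcal{O}(\epsilon^{-4})$ per unit time. For the long-time behaviour of the score they refer to the stability hypotheses of \cite{surace}.

The error bounds behind this cost concern a fixed horizon, with the score evaluated at the parameter that generated the data. Parameter estimation needs more, because the recursion runs for a very long time and starts at a wrong parameter. We ask whether particle methods keep a polynomial cost in that regime, given that every signal in the family is geometrically ergodic.

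Under strong mixing conditions, which typically require a compact state space, the answer is yes \cite{cerou,dds}. Likelihood theory for continuous observations is also available on the torus \cite{ekren}. On non-compact spaces, \cite{vanhandel} proves time-averaged consistency of particle filters for correctly specified models, without a rate. Asymptotic variances are controlled in \cite{whiteley} under a multiplicative drift condition, and in \cite{douc} when the likelihood of the observations is small outside a compact set. A bounded drift with a bounded observation function provides neither of these.

We show that the answer depends on the parameter. When the drift is bounded, a signal path can stay out of the range of the sensor at a finite cost in log-likelihood per unit time. If the model fits the data badly enough, such paths dominate the likelihood. The particles cannot follow them, because they stay within a distance of order $\log N$ of the origin.

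Both parts of this mechanism have precedents. The likelihood has the form of the partition function of a disordered pinning model \cite{giacomin}, with the observations as the disorder. Our proof of depinning adapts the fractional moment and change of measure methods of \cite{toninelli,dglt}. A cutoff at $\log N$ and a correction of order $(\log N)^{-2}$ were predicted for fronts in \cite{brunet}, and the correction was proved for branching random walks with selection in \cite{berard}. The analogy with Fleming--Viot systems is developed in \cite{groisman}. For such systems, \cite{asselah} controls the rightmost particle, and \cite{champagnat} proves convergence under a Lyapunov condition. Those particle systems have no observation process. To our knowledge, neither the two-sided cutoff bound nor the transition has been established for filtering.

\subsection{Contributions and Organization}

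Throughout, the observation function has compact support, the signal satisfies a geometric drift condition, and the data come from a member of the parametric family.
\begin{itemize}
\item In any dimension and at every parameter, we bound the particle log-likelihood from both sides by the log-likelihood of the model restricted to a ball with radius of order $\log N$ (Theorem \ref{thm:cutoff}). This gives a necessary and sufficient condition for a polynomial rate. No stability of the filter is assumed.
\item We prove that the rate is polynomial when the average log-likelihood exceeds minus the rate in the drift condition (Theorem \ref{thm:fast}). At almost every parameter, the error of the likelihood controls that of the score (Corollary \ref{cor:score}).
\item For the scalar hyperbolic diffusion we prove that this threshold is exact (Theorem \ref{thm:threshold}). On an open set of parameters the error is of order $(\log N)^{-2}$. The lower bound also holds for Algorithm 1 of \cite{beskos} at every discretization level, and the exact gradient recursion stalls (Theorem \ref{thm:slow}).
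\item No rate of convergence holds over the whole class (Theorem \ref{thm:norate}).
\end{itemize}
Section \ref{sec:problem} gives the setting, Section \ref{sec:cutoff} the general results and Section \ref{sec:transition} the transition. The proofs are in the appendices.

\subsection{Notation}

The Euclidean norm is $|\cdot|$, transposition is denoted by $^*$, and $\sB_R=\{x:|x|\le R\}$. For a measure $\mu$, a kernel $Q$ and a function $\psi$ we use the usual notation $\mu(\psi)$, $\mu Q$ and $Q\psi$. Positive constants $c,C$ may change from line to line. They may depend on the model and on the parameters, but not on time or on $N$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

For $\theta$ in an open convex set $\Theta\subset\R^{d_\theta}$, the model is
\begin{equation}\label{eq:model}
dY_t=h_\theta(X_t)dt+dB_t,\qquad dX_t=b_\theta(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_*\in\R^d,
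\end{equation}
where $B$ and $W$ are independent standard Brownian motions. The generator of $X$ is $\mathscr{A}_\theta$. The following assumptions are in force throughout.
\begin{itemize}
\item[(\textbf{D1})] The $d\times d$ matrix $\sigma$ and the drift $b_\theta$ are bounded and Lipschitz in $x$, the matrix $\sigma\sigma^*$ is uniformly elliptic, and $h_\theta\in C^2$. The first two $\theta$-derivatives of $b_\theta$ and $h_\theta$ exist and are bounded in $x$, locally uniformly in $\theta$.
\item[(\textbf{D2})] For each $\theta$ there are $r,\kappa>0$ and $V=e^{\phi}$ such that
$$h_\theta(x)=0\quad\text{and}\quad \mathscr{A}_\theta V(x)\le-\kappa V(x)\qquad\text{for }|x|\ge r.$$
Here $\phi\in C^2$ has bounded first and second derivatives, and $\phi(x)\ge c|x|$.
\item[(\textbf{D3})] The data are $dY_t=h_{\theta^\star}(X^\star_t)dt+dB_t$, where $X^\star$ is the stationary signal at some $\theta^\star\in\Theta$.
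\end{itemize}
The drift condition in (D2) holds whenever $\limsup_{|x|\to\infty}b_\theta(x)^*x/|x|<0$.

We usually drop $\theta$ from the notation. Let $\sE_x$ denote integration over a signal with parameter $\theta$ started at $x$, with the data held fixed. For $k,T\in\mathbb{N}$ and a path functional $F$, put
$$G_k=\exp\Big\{\int_{k-1}^kh(X_t)^*dY_t-\tfrac12\int_{k-1}^k|h(X_t)|^2dt\Big\},\qquad \Gamma_T(F)=\sE_{x_*}[\,G_1\cdots G_T\,F(X)\,].$$
The likelihood is $\gamma_T=\Gamma_T(1)$. As in \cite{beskos}, the score is $S_T=\nabla_\theta\log\gamma_T=\Gamma_T(\lambda_T)/\gamma_T$, where
$$\lambda_T=\int_0^T(\sigma^{-1}\nabla_\theta b_\theta)(X_t)^*dW_t+\int_0^T\nabla_\theta h_\theta(X_t)^*\big(dY_t-h_\theta(X_t)dt\big).$$
The recursive maximum likelihood scheme of \cite{beskos} is, with $S_0=0$,
\begin{equation}\label{eq:rml}
\theta_T=\theta_{T-1}+\alpha_T\big(S_T(\theta_{T-1})-S_{T-1}(\theta_{T-1})\big).
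\end{equation}

\subsection{Particle Approximation}

We consider the bootstrap filter with exact simulation of the signal and multinomial resampling at unit times. Set $\Gamma^N_0=\delta_{x_*}$ and $\gamma^N_k=\Gamma^N_k(1)$. At step $k$, independently for $i=1,\dots,N$, draw a path from $\Gamma^N_{k-1}/\gamma^N_{k-1}$ and extend it over $[k-1,k]$ by the signal dynamics. Call the resulting ancestral line $\xi^i_k$, and set
$$\Gamma^N_k=\frac{\gamma^N_{k-1}}{N}\sum_{i=1}^NG_k(\xi^i_k)\,\delta_{\xi^i_k},\qquad S^N_T=\frac{\Gamma^N_T(\lambda_T)}{\gamma^N_T}.$$
For a function $\psi$ on $\R^d$, $\Gamma^N_k(\psi)$ refers to the endpoint of the line, and $\eta^N_k(\psi)=\Gamma^N_k(\psi)/\gamma^N_k$.

Algorithm 1 of \cite{beskos} uses the same filter with an Euler step $\Delta_l=2^{-l}$. It replaces the ancestral lines by an $\mathcal{O}(N^2)$ backward average. We denote its score estimate by $S^{N,l}_T$.

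The symbol $\E$ averages over both the data and the particles. With $\mathcal{D}=\sigma(X^\star,B)$, one has the standard identity \cite{delmoral}
\begin{equation}\label{eq:unbiased}
\E[\,\Gamma^N_T(F)\,|\,\mathcal{D}\,]=\Gamma_T(F),
\end{equation}
and its analogue from any intermediate time. We measure the error by
$$\cE_{T,N}=\E[\log\gamma_T-\log\gamma^N_T],\qquad \overline{\cE}_N=\limsup_{T\to\infty}\frac{\cE_{T,N}}{T},\qquad \underline{\cE}_N=\liminf_{T\to\infty}\frac{\cE_{T,N}}{T}.$$
By \eqref{eq:unbiased}, $0\le\cE_{T,N}\le\E|\log\gamma^N_T-\log\gamma_T|\le\cE_{T,N}+2$.

\section{The Logarithmic Cutoff}\label{sec:cutoff}

For an integer $R\ge|x_*|\vee1$, define the restricted likelihood
$$\gamma^{[R]}_T=\Gamma_T\big(\I\{X_1,X_2,\dots,X_T\in\sB_R\}\big).$$

\begin{theorem}\label{thm:cutoff}
Assume (D1)--(D3) and fix $\theta\in\Theta$.
\begin{itemize}
\item[(i)] The limits $\cL=\lim T^{-1}\log\gamma_T$ and $\cL_R=\lim T^{-1}\log\gamma_T^{[R]}$ exist almost surely and in $\mathbb{L}_1$. They are deterministic, and $\cL_R\uparrow\cL$.
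\item[(ii)] There are $c_-,c_+,c>0$ and $N_0$ such that, with $R_\pm=\lfloor c_\pm\log N\rfloor$, for all $N\ge N_0$ and $T\in\mathbb{N}$,
\begin{equation}\label{eq:cutoff}
\E\log\gamma_T^{[R_-]}-TN^{-c}\ \le\ \E\log\gamma^N_T\ \le\ \E\log\gamma_T^{[R_+]}+TN^{-1}.
\end{equation}
\end{itemize}
In particular $\overline{\cE}_N\to0$. Moreover, $\overline{\cE}_N=\mathcal{O}(N^{-c})$ for some $c>0$ if and only if $\cL-\cL_R=\mathcal{O}(e^{-c'R})$ for some $c'>0$.
\end{theorem}

The criterion involves only the model and the data. It holds when staying far from the origin costs more than explaining the observations.

\begin{theorem}\label{thm:fast}
Assume (D1)--(D3). If $\cL(\theta)>-\kappa$ for a rate $\kappa$ that is admissible in (D2) at $\theta$, then $\cE_{T,N}\le CTN^{-c}$ for all $T\in\mathbb{N}$ and $N\ge N_0$. At every $\theta$,
\begin{equation}\label{eq:kl}
\cL(\theta)\ge-\tfrac12\E\big[\,|h_\theta-h_{\theta^\star}|^2(X^\star_0)+|\sigma^{-1}(b_\theta-b_{\theta^\star})|^2(X^\star_0)\,\big],
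\end{equation}
so the hypothesis holds in a neighbourhood of $\theta^\star$.
\end{theorem}

\begin{cor}\label{cor:score}
Assume (D1)--(D3). For Lebesgue-almost every $\theta$, $T^{-1}S_T\to\nabla\cL(\theta)$ in $\mathbb{L}_1$, and for all large $N$,
$$\limsup_{T\to\infty}T^{-1}\E|S^N_T-S_T|\le C\,\overline{\cE}_N^{\,1/2}.$$
\end{cor}

These results are proved in Appendix \ref{app:cutoff}.

\section{The Phase Transition}\label{sec:transition}

\subsection{The Hyperbolic Diffusion}

Fix $g\in C^2(\R)$ that is positive on $(-1,1)$ and zero elsewhere. For $\theta=(\beta,a)\in(0,\infty)\times\R$, consider
\begin{equation}\label{eq:hyp}
dY_t=a\,g(X_t)dt+dB_t,\qquad dX_t=-\frac{\beta X_t}{\sqrt{1+X_t^2}}\,dt+dW_t.
\end{equation}
On compact parameter sets this family satisfies the standing assumptions of \cite{beskos}. It also satisfies (D1), and (D2) with any $\kappa<\beta^2/2$. In this section the data follow (D3) with an arbitrary $\theta^\star$.

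\begin{theorem}\label{thm:threshold}
In the model \eqref{eq:hyp}, $\cL(\theta)\ge-\beta^2/2$ for every $\theta$.
\begin{itemize}
\item[(i)] If $\cL(\theta)>-\beta^2/2$, then $\overline{\cE}_N=\mathcal{O}(N^{-c})$ for some $c>0$.
\item[(ii)] If $\cL(\theta)=-\beta^2/2$, then $N^{-\epsilon}\le\underline{\cE}_N\le\overline{\cE}_N\le C(\log N)^{-2}$ for every $\epsilon>0$ and all large $N$.
\end{itemize}
\end{theorem}

The second case occurs on an open set. Below, the superscript $(1)$ denotes the $\beta$-component of a score.

\begin{theorem}\label{thm:slow}
In the model \eqref{eq:hyp}, for each $\beta_0\in(0,1/4)$ there is $K<\infty$ such that the following hold whenever $\beta_0\le\beta\le1/4$ and $a>K$.
\begin{itemize}
\item[(i)] $\cL(\theta)=-\beta^2/2$, and almost surely $S_T=(-\beta T,0)+\mathcal{O}(\log T)$.
\item[(ii)] For all large $N$, every limit point as $T\to\infty$ of $T^{-1}\cE_{T,N}$ and of $T^{-1}\E(S^N_T-S_T)^{(1)}$ lies between $c(\log N)^{-2}$ and $C(\log N)^{-2}$.
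\item[(iii)] For all $N,T\ge2$ and $l\ge0$, with constants independent of $l$,
$$\E(S^{N,l}_T-S_T)^{(1)}\ge\frac{cT}{(\log N)^2}-C\log(NT).$$
\item[(iv)] Hold $\beta$ fixed and apply \eqref{eq:rml} to the gain, with the exact score, $a_0>K$ and $\alpha_T=\alpha T^{-\varrho}$, where $\varrho\in(1/2,1]$. For every $\delta>0$, the probability that $a_T$ stays in $[a_0-\delta,a_0+\delta]$ for all $T$ and converges tends to one as $\alpha\downarrow0$.
\end{itemize}
\end{theorem}

\subsection{Other Bounded Drifts}

\begin{theorem}\label{thm:norate}
For every positive sequence $\epsilon_N\to0$ there is a smooth bounded drift $b$ on $\R$ with the following property. The family with drift $b$, $\sigma=1$ and $h_a=ag$ satisfies (D1) and (D2). Under (D3), for any true gain and every sufficiently large $a$, one has $\underline{\cE}_N\ge\epsilon_N$ for all large $N$.
\end{theorem}

The results of this section are proved in Appendix \ref{app:transition}.

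\subsection{Discussion}

On the set in Theorem \ref{thm:slow}, the average log-likelihood depends neither on the gain nor on the true parameter. A long-run score error of $\epsilon$ per unit time requires $N\ge\exp(c\,\epsilon^{-1/2})$ particles. By part (iii), neither backward smoothing nor a finer time grid removes this requirement.

A fixed-horizon bound of the form $\E|S^{N,l}_T-S_T|^2\le C_T(N^{-1}+\Delta_l)$ is compatible with these results. However, taking $\log N$ to be a small multiple of $T^{1/3}$ and $\Delta_l\le N^{-1}$ in (iii) shows that $C_T\ge\exp(cT^{1/3})$ for large $T$.

\begin{rem}
The slow phase does not contain $\theta^\star$, so our lower bounds concern the search for the parameter and not the behaviour at it. We do not identify the exponent in Theorem \ref{thm:fast}. We also do not treat observation functions with unbounded support, or the bridge proposals of the second method in \cite{beskos}.
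\end{rem}

\appendix

\section{Technical Results}\label{app:tech}

We extend the data to negative times by stationarity. The variables
$$\zeta_k=1+\sup_{k-1\le t\le k}|B_t-B_{k-1}|^2$$
are i.i.d.\ and have a finite exponential moment.

Let $Q_k\psi(x)=\sE[G_k\psi(X_k)\,|\,X_{k-1}=x]$ and $Q_{s,t}=Q_{s+1}\cdots Q_t$, with densities $q_k$ and $q_{s,t}$. Write $Q_k=O+I_k$, where $O$ is the contribution of paths that avoid $\sB_r$ during $[k-1,k]$. Such paths have $G_k=1$, so $O$ is deterministic. Let $p=1-O1$ be the probability of visiting $\sB_r$ in one unit of time.

\begin{lem}\label{lem:kernel}
There are $C$ and $r_1$ such that, for all $k$,
\begin{gather}
e^{-C(\zeta_k+|x-y|^2)}\le q_k(x,y)\le e^{C\zeta_k-|x-y|^2/C},\qquad \sE[G_k^2+G_k^{-1}\,|\,X_{k-1}]\le e^{C\zeta_k},\label{eq:gauss}\\
OV\le e^{-\kappa}V,\qquad I_k(V^2)\le e^{C\zeta_k}p,\qquad p\le e^{C\zeta_k}I_k\I_{\sB_{r_1}}.\label{eq:split}
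\end{gather}
\end{lem}

\begin{proof}
We use the pathwise form of the filter, as in \cite{atar}. Take $k=1$ and $y_t=Y_t-Y_0$, so that $|y_t|^2\le C\zeta_1$. Integration by parts gives
$$\int_0^1h(X_t)^*dY_t=h(X_1)^*y_1-\int_0^1y_t^*\,dh(X_t).$$
By It\^o's formula, $\log G_1$ is a stochastic integral against $W$ with integrand $\mathcal{O}(\zeta_1^{1/2})$, plus a term $\mathcal{O}(\zeta_1)$. This gives the moment bound, which also holds for the weight accumulated over any interval $[t,1]$.

By Girsanov's theorem, $q_1$ is within a factor $e^{C\zeta_1}$ of the transition density of a diffusion with coefficient $\sigma$ and drift $\mathcal{O}(\zeta_1^{1/2})$. Aronson's theorem \cite{aronson} gives two-sided Gaussian bounds for uniformly elliptic operators in divergence form with bounded drift. Since $\sigma\sigma^*$ is Lipschitz, Brownian scaling shows that these bounds hold with deterministic constants on intervals of length $1/\lceil\zeta_1\rceil$. Convolving $\lceil\zeta_1\rceil$ of them proves \eqref{eq:gauss}.

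The first bound in \eqref{eq:split} follows from (D2). For the other two, apply the strong Markov property at the hitting time of $\sB_r$, before which no weight accrues. The second bound then follows from Cauchy--Schwarz. For the third, choose $r_1$ so that the signal started in $\sB_r$ stays in $\sB_{r_1}$ for a unit of time with probability at least $1/2$, and use $\sE[G\I_A]\ge\sE[\I_A]^2/\sE[G^{-1}]$.
\end{proof}

We record two consequences. First, for $\psi\ge0$,
\begin{equation}\label{eq:inf}
\inf Q_k\psi\ge\min\big\{\inf\psi,\ e^{-C\zeta_k}\inf\nolimits_{\sB_{r_1}}\psi\big\}.
\end{equation}
Second, $V^{1+\epsilon}$ satisfies the drift condition with rate $\kappa-C\epsilon$. Given $\kappa'<\kappa$, take $\epsilon$ small and put $\vartheta_k=e^{-\kappa+C\epsilon}+e^{C\zeta_k-c\rho}$. For all large $\rho$ and for $f\in\{V,V^{1+\epsilon}\}$, \eqref{eq:split} gives
\begin{equation}\label{eq:theta}
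Q_kf\le\vartheta_kf\ \text{ off }\sB_\rho,\qquad Q_kf\le C_\rho\vartheta_k\ \text{ on }\sB_\rho,\qquad \E\log\vartheta_k<-\kappa'.
\end{equation}
The $\vartheta_k$ are i.i.d.\ and have a finite moment of some positive order. We write $\vartheta_{s,t}=\prod_{s<j\le t}\vartheta_j$.

Next, let $Q^R_k\psi=Q_k(\I_{\sB_R}\psi)$, with products $Q^R_{s,t}$ and densities $q^R_{s,t}$. Put $z^R_{s,t}=\inf_{\sB_R}Q^R_{s,t}1$. Then
\begin{equation}\label{eq:harnack}
\sup\nolimits_{\R^d}Q^R_{s,t}1\le\Xi_s\,z^R_{s,t},\qquad\text{where }\ \Xi_s=\exp\Big\{C\sum_{j=s+1}^{s+R}\zeta_j\Big\}
\end{equation}
and $C$ does not depend on $R$. Indeed, $q^R_{s,s+R}\le\Xi_s^{1/2}$ everywhere by \eqref{eq:gauss}. On $\sB_R\times\sB_R$ it is at least $\Xi_s^{-1/2}$, as one sees by following the segment between the two points in $R$ steps of bounded length. This covers $t\ge s+R$. For $t<s+R$, the same two bounds hold directly for $\sup Q^R_{s,t}1$ and $z^R_{s,t}$.

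\begin{lem}\label{lem:conc}
Let $F$ be $\log z^R_{s,t}$ or $\log\sup_{\sB_R}Q_{s,t}1$. Then $\E e^{u(F-\E F)}\le e^{Cu^2(t-s)}$ for all real $u$, with $C$ independent of $R$.
\end{lem}

\begin{proof}
Adding $\int_s^\cdot f_v\,dv$ to $Y$ changes $F$ by at most $\|h\|_\infty\int_s^t|f_v|dv$. Gaussian concentration therefore gives the bound for $F-\E[F|X^\star]$, conditionally on $X^\star$.

The same estimate shows that $\E[F|X^\star]$ changes by at most $C$ when one unit segment of $X^\star$ is changed. By (D1) and (D2), these segments form a stationary, irreducible, aperiodic and geometrically ergodic Markov chain. By \cite{dedecker}, a function of $n$ steps of such a chain with differences bounded by $C$ is sub-Gaussian with variance proxy $C'n$.
\end{proof}

\begin{lem}\label{lem:limit}
Theorem \ref{thm:cutoff}(i) holds. Moreover, $n^{-1}\log Q_{0,n}1\to\cL$ uniformly on compact sets, almost surely and in $\mathbb{L}_1$, and
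\begin{equation}\label{eq:mean}
n\cL_R-CR\le\E\log z^R_{0,n}\le n\cL_R.
\end{equation}
\end{lem}

\begin{proof}
The logarithms in the statement are bounded in modulus by $C\sum_{j\le n}\zeta_j$, so almost sure convergence implies $\mathbb{L}_1$ convergence. The array $z^R_{s,t}$ is supermultiplicative and $\sup Q^R_{s,t}1$ is submultiplicative. Kingman's theorem and \eqref{eq:harnack} give $\cL_R$ and \eqref{eq:mean}. Define $\cL=\sup_R\cL_R$. It remains to show that $\sup_\sB Q_{0,n}1$ grows at rate at most $\cL$, for any ball $\sB\supset\sB_{r_1}$.

The array $y_{s,t}=\inf_\sB Q_{s,t}\I_\sB$ is supermultiplicative, so its rate is $\sup_nn^{-1}\E\log y_{0,n}$. The same is true of $y^R_{s,t}=\inf_\sB Q^R_{s,t}\I_\sB$, whose rate is at most $\cL_R$. By \eqref{eq:gauss}, $y^R_{0,n}\uparrow y_{0,n}$ as $R\to\infty$. Hence the rate of $y$ is at most $\cL$.

For a sufficiently large fixed $j$, \eqref{eq:gauss} gives $q_1(x,\cdot)\le D\,q_{-j,1}(x',\cdot)$ for all $x,x'\in\sB$, with $D$ finite and random. Thus $\sup_\sB Q_{0,n}\I_\sB\le Dy_{-j,n}$ also has rate at most $\cL$.

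Finally, $1=\sum_{j\ge0}O^jp$, because $O^j1\le e^{-\kappa j}V$. With \eqref{eq:split} and $O\le Q_k$, we obtain the two bounds
$$Q_{0,n}1\le1+\sum_{k\le n}e^{C\zeta_k}Q_{0,k}\I_\sB,\qquad Q_{0,n}1\le\sum_{k>n}e^{C\zeta_k}Q_{0,k}\I_\sB.$$
As $\zeta_k=o(k)$, the first settles the case $\cL\ge0$ and the second the case $\cL<0$.
\end{proof}

The last lemma is the source of the cutoff. Let $M_k=\max_i\sup_{k-1\le t\le k}|\xi^i_k(t)|$ and $\Phi_k=\max_iV(\xi^i_k(k))$, with $\Phi_0=V(x_*)$.

\begin{lem}\label{lem:confine}
For all $k$ and $N\ge2$, $\E\Phi_k+\E e^{cM_k}\le N^C$. In the model \eqref{eq:hyp} the same holds for the Euler filter, uniformly in $l$.
\end{lem}

\begin{proof}
Let $m=\lceil(1+\kappa^{-1})\log(4N)\rceil$. Let $\mathcal{G}_k$ be generated by $X^\star$, and by $B$ and the particles up to time $k$. Let $D$ be the largest distance between a particle at a time in $[k,k+m]$ and its ancestor at time $k$. We claim that, for each $u>0$,
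\begin{equation}\label{eq:disp}
\E[e^{uD}\,|\,\mathcal{G}_k]\le e^{C_um}.
\end{equation}
For a fixed signal path, the mean of $G_j^{\pm1}$ over $B$ is at most $e^C$. Fix $k<n\le k+m$ and a functional $F\ge0$ of the path on $[k,n]$. Unbiasedness and the convexity of $x\mapsto1/x$ give, respectively,
$$\E\Big[\frac{\gamma^N_{n-1}}{\gamma^N_k}\sum_iF(\xi^i_n)^2\,\Big|\,\mathcal{G}_k\Big]\le Ne^{Cm}\sup_x\sE_xF^2,\qquad \E\Big[\frac{\gamma^N_k}{\gamma^N_{n-1}}\,\Big|\,\mathcal{G}_k\Big]\le e^{Cm}.$$
Take $F=\exp(u\sup_t|X_t-X_k|)$. The coefficients are bounded, so $\sE_xF^2\le e^{C_um}$. Cauchy--Schwarz, a sum over $n$ and $N\le e^m$ prove \eqref{eq:disp}.

Since $\phi$ is Lipschitz, $\Phi_{k+m}\le\Phi_ke^{CD}$. By \eqref{eq:disp} we can fix a constant $A$ such that
$$\E[\Phi_{k+m};\,D\ge Am\,|\,\mathcal{G}_k]\le\Phi_k/4.$$
Call a particle \emph{remote} if its ancestor at time $k$ lies outside $\sB_{r+Am}$. On $\{D<Am\}$, all other particles have $V\le e^{Cm}$.

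Construct the filter on $[k,k+m]$ with two independent families of Brownian motions, one for the remote particles and one for the rest. From the same randomness, construct a second filter in which remote particles always receive weight one. On $\{D<Am\}$ no remote particle reaches $\sB_r$, so the two filters coincide.

In the second filter, the genealogy is independent of the Brownian motions of the remote particles. Given the genealogy, each of the at most $N$ remote lines therefore has the law of the signal. Since $O^mV\le e^{-\kappa m}V$, the remote lines that avoid $\sB_r$ contribute at most $Ne^{-\kappa m}\Phi_k\le\Phi_k/4$ to the conditional mean of $\Phi_{k+m}$.

Altogether, $\E\Phi_{k+m}\le\frac12\E\Phi_k+e^{Cm}$. For $k\le m$, \eqref{eq:disp} gives $\E\Phi_k\le e^{Cm}$. This bounds $\E\Phi_k$ for all $k$. Also $\E e^{cM_k}\le CN\,\E\Phi_{k-1}$, because $V\ge e^{c|x|}$.

The proof applies without change to the continuously interpolated Euler scheme, provided that $OV\le e^{-\kappa}V$. In \eqref{eq:hyp}, take $\phi=\beta\sqrt{1+x^2}$ and $r$ large. On a path that avoids $\sB_r$, the frozen drift is uniformly close to $-\beta\,\mathrm{sign}(x)$. It\^o's formula then gives the inequality with $\kappa=\beta^2/4$ for every $l$.
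\end{proof}

In particular, $\E[M_k^j]\le C_j(\log N)^j$ for every $j\ge1$.

\section{Proofs for Section \ref{sec:cutoff}}\label{app:cutoff}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:cutoff}}

For a large constant $A$, define the penalty
$$F=\exp\Big\{-A\sum_{k=1}^T(|X_k|^2+\zeta_k+\zeta_{k+1})\,\I\{|X_k|>R\}\Big\}.$$
Write $\Gamma_T(F)$ as an integral over $x_1,\dots,x_T$, and split it according to the set $J=\{k:|x_k|>R\}$. Replace each $x_k$ with $k\in J$ by a point $x_k'\in\sB_1$. All points now lie in $\sB_R$. By \eqref{eq:gauss}, the original product of transition densities is at most the new one multiplied by $\prod_{k\in J}e^{C(\zeta_k+\zeta_{k+1}+R^2)}$.

Integrate over the $x_k$ and average over the $x_k'$. For $A$ large, the term indexed by $J$ is at most $e^{-R|J|}\gamma_T^{[R]}$. Hence $\Gamma_T(F)\le(1+e^{-R})^T\gamma_T^{[R]}$.

Every ancestral line satisfies $|X_k|\le M_k$. By \eqref{eq:unbiased} and Jensen's inequality,
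$$\E\log\gamma^N_T\le\E\log\gamma_T^{[R]}+Te^{-R}+A\sum_{k\le T}\E\big[(M_k^2+\zeta_k+\zeta_{k+1});\,M_k>R\big].$$
Take $R=\lfloor c_+\log N\rfloor$ with $c_+$ large. By Lemma \ref{lem:confine} and Cauchy--Schwarz, the last two terms add up to at most $T/N$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:cutoff}}

We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $CN^{-c}$, uniformly in all time indices. An intersection of $\mathcal{O}(\log^3N)$ such events also holds w.h.p.

By the exponential moment of $\zeta_j$, there is $C_1$ such that
\begin{equation}\label{eq:xi}
\mathbb{P}(C\zeta_j+\log\Xi_j>C_1R+x)\le e^{-c(R+x)}\qquad(x\ge0,\ R\ge1),
\end{equation}
where $C$ is large enough for \eqref{eq:inf} and for the bound $Q_j^R1\ge e^{-C\zeta_j}$ on $\sB_R$. Set $c_-=1/(8C_1+4)$ and $R=R_-$.

\medskip\noindent\emph{Step 1: one step of the filter.}
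Let $\psi>0$ be bounded and $\mathcal{D}$-measurable, and suppose that w.h.p.
\begin{equation}\label{eq:overlap}
\eta^N_{k-1}(Q_k\psi)\ge N^{-1/4}\sup\psi.
\end{equation}
Given the data and the past of the filter, $\Gamma^N_k(\psi)/\Gamma^N_{k-1}(Q_k\psi)$ is an average of $N$ i.i.d.\ variables with mean one. On the event \eqref{eq:overlap}, its variance is at most $e^{C\zeta_k}N^{-1/2}$. W.h.p.\ $e^{C\zeta_k}\le N^{1/8}$, so Chebyshev's inequality gives, w.h.p.,
\begin{equation}\label{eq:step}
\Gamma^N_k(\psi)\ge(1-N^{-1/8})\,\Gamma^N_{k-1}(Q_k\psi).
\end{equation}

\medskip\noindent\emph{Step 2: truncated backward functions.}
Put $u_k=Q^R_{k,T}1$ and $\Lambda_k=\sup u_k$, and define
$$v_T=1,\qquad v_{k-1}=\min\{\Lambda_{k-1},Q_kv_k\}.$$
By induction, $u_k\le v_k\le\Lambda_k$. With $\omega_k=\Gamma^N_k(v_k)/\Gamma^N_{k-1}(Q_kv_k)$, we have
$$\log\gamma^N_T\ge\log\gamma_T^{[R]}+\sum_{k\le T}\log\omega_k.$$
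By \eqref{eq:gauss}, $u_k(x)\ge\Lambda_ke^{-C(\zeta_{k+1}+R^2+|x|^2)}$. Keeping only the first particle gives
$$-\log\omega_k\le\log N+|\log G_k(\xi^1_k)|+C(\zeta_k+\zeta_{k+1}+R^2+M_k^2).$$
The right side has $\mathbb{L}_2$-norm $\mathcal{O}(\log^2N)$. If \eqref{eq:overlap} holds w.h.p.\ for $\psi=v_k$, then \eqref{eq:step} and Cauchy--Schwarz give $\E\log\omega_k\ge-N^{-c}$ for large $N$, which proves the lower bound. We verify \eqref{eq:overlap} in two cases.

\medskip\noindent\emph{Step 3: the case $\cL<0$.}
Here \eqref{eq:overlap} holds wherever the particles are. Backward induction with \eqref{eq:inf} gives
$$\inf Q_kv_k\ge\min_{k\le j\le T}e^{-C\zeta_j}z^R_{j,T}.$$
By \eqref{eq:harnack}, $\Lambda_k\le\Xi_kz^R_{k,j}\,\Xi_jz^R_{j,T}$ for $k\le j\le T$. By \eqref{eq:mean}, Lemma \ref{lem:conc} and \eqref{eq:xi}, the inequalities
$$\log z^R_{k,j}\le R-\tfrac12|\cL|(j-k),\qquad C\zeta_j+\log\Xi_j\le C_1R+\tfrac12|\cL|(j-k)$$
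fail with probability at most $2e^{-c(R+j-k)}$. So w.h.p.\ they hold for all $j\ge k$. In that case $\inf Q_kv_k\ge e^{-(2C_1+1)R}\Lambda_k\ge N^{-1/4}\Lambda_k$.

\medskip\noindent\emph{Step 4: the case $\cL\ge0$.}
On $\sB_R$ we have $Q_kv_k\ge e^{-C\zeta_k}\Xi_k^{-1}\Lambda_k$, which is at least $N^{-1/8}\Lambda_k$ w.h.p. It therefore suffices to show that $\eta^N_k(\sB_R)\ge1/2$ w.h.p., for every $k$.

Let $0<t-s\le R$. The functions $Q_{j,t}1$ with $s\le j\le t$ lie between $\Xi_s^{-1}$ and $\Xi_s$, so they satisfy \eqref{eq:overlap} w.h.p. Iterating \eqref{eq:step} and then \eqref{eq:inf} gives, w.h.p.\ and for any fixed integer $\rho\ge r_1$,
$$\gamma^N_t/\gamma^N_s\ge\tfrac12\inf Q_{s,t}1\ge\tfrac12\min_{s<j\le t}e^{-C\zeta_j}z^\rho_{j,t}.$$
Since $\cL_\rho\uparrow\cL\ge0$, \eqref{eq:mean} and Lemma \ref{lem:conc} show that, for any $\epsilon>0$ and a suitable $\rho$, the right side is at least $N^{-\epsilon}$ w.h.p. Joining a bounded number of such intervals, we find that for any fixed $A,\epsilon>0$,
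\begin{equation}\label{eq:nodrop}
\gamma^N_t\ge N^{-\epsilon}\gamma^N_s\quad\text{w.h.p., whenever }0\le t-s\le A\log N.
\end{equation}

Let $s_0=(k-\lfloor A\log N\rfloor)^+$. Split $\Gamma^N_k(V)$ according to the last $s\in(s_0,k]$ for which the line meets $\sB_r$ during $[s-1,s]$. Given the data and the filter up to time $s-1$, the term indexed by $s$ has mean
$$\Gamma^N_{s-1}(I_sO^{k-s}V)\le e^{C\zeta_s}\gamma^N_{s-1}.$$
Given the data and the filter up to time $s_0$, the term with no visit has mean at most $e^{-\kappa(k-s_0)}\Phi_{s_0}\gamma^N_{s_0}$. By Lemma \ref{lem:confine}, this is at most $C\gamma^N_{s_0}$ w.h.p.\ once $A$ is large.

Markov's inequality for each term and \eqref{eq:nodrop} now give $\eta^N_k(V)\le N^{4\epsilon}$ w.h.p. Off $\sB_R$ we have $V\ge e^{cR}$, so the claim follows when $4\epsilon<c\,c_-$. \qed

\medskip
Dividing \eqref{eq:cutoff} by $T$ gives
\begin{equation}\label{eq:rates}
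\cL-\cL_{R_+}-N^{-1}\le\underline{\cE}_N\le\overline{\cE}_N\le\cL-\cL_{R_-}+N^{-c},
\end{equation}
and the final assertions of Theorem \ref{thm:cutoff} follow.

\subsection{Proof of Theorem \ref{thm:fast}}

Choose $\kappa'\in(-\cL,\kappa)$. Then choose an integer $\rho\ge|x_*|$ so large that \eqref{eq:theta} holds and $\cL_\rho>-\kappa'$. For $R\ge\rho$, let $\gamma^{(k)}=\Gamma_T(\I\{X_1,\dots,X_k\in\sB_R\})$. Thus $\gamma^{(0)}=\gamma_T$ and $\gamma^{(T)}=\gamma_T^{[R]}$.

A path counted in $\gamma^{(k-1)}-\gamma^{(k)}$ has $|X_k|>R$. Let $\{s+1,\dots,t\}$ be the maximal run of integer times, containing $k$, at which it lies outside $\sB_\rho$. Apply \eqref{eq:theta} with $V$ after time $k$ and with $V^{1+\epsilon}$ before it. Since $V\le e^{-cR}V^{1+\epsilon}$ off $\sB_R$, the total weight of these excursions over $[s,t]$, from any point of $\sB_\rho$, is at most $Ce^{-cR}\vartheta_{s,t}$.

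The paths that remain in $\sB_\rho$ at these times have weight at least $z^\rho_{s,t}$, and they are counted in $\gamma^{(k)}$. If $t<T$, then $X_{t+1}\in\sB_\rho$, and by \eqref{eq:gauss} this substitution costs at most a factor $Ce^{C\zeta_{t+1}}$ in $q_{t+1}$. All other factors are unchanged. Hence
$$\frac{\gamma^{(k-1)}}{\gamma^{(k)}}\le1+Ce^{-cR}\sum_{s<k\le t}\frac{e^{C\zeta_{t+1}}\vartheta_{s,t}}{z^\rho_{s,t}}.$$
Use H\"older's inequality, Lemma \ref{lem:conc}, \eqref{eq:mean} and $\E\log\vartheta_1<\cL_\rho$. For small $\delta>0$, the $\delta$-th moment of each summand is at most $Ce^{-c(t-s)}$. The function $x^\delta$ is subadditive and $\log(1+x)\le x^\delta/\delta$. Summing over $k$ gives
$$\E\log\gamma_T-\E\log\gamma_T^{[R]}\le CTe^{-cR},$$
and \eqref{eq:cutoff} yields the first claim.

Given $X^\star_0=x$, the variable $Q_{0,T}1(x)$ is the density, with respect to Wiener measure, of the observations of the model $\theta$ started at $x$. The conditional mean of its logarithm is therefore at least minus the relative entropy of the true observation law with respect to that of the model. This entropy is at most the one between the two laws of $(X,Y)$. By Girsanov's theorem and stationarity, $\E\log Q_{0,T}1(X^\star_0)$ is at least $T$ times the right side of \eqref{eq:kl}. Lemma \ref{lem:limit} and uniform integrability give \eqref{eq:kl}.

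Finally, as $\nabla\phi$ is bounded, the function $V$ at $\theta^\star$ satisfies the drift condition with rate $\kappa/2$ for all nearby $\theta$. \qed

\subsection{Proof of Corollary \ref{cor:score}}

Let $F_\delta$ be the log-likelihood ratio of $(X,Y)$ between $\theta+\delta$ and $\theta$, so that $\Gamma_T(e^{F_\delta})=\gamma_T(\theta+\delta)$. By (D1),
$$\delta^*\lambda_T=F_\delta+|\delta|^2H_\delta,$$
where $H_\delta$ is a sum of integrals against $dW$, $dY$ and $dt$. Their integrands are bounded, locally uniformly in $(\theta,\delta)$. Hence $\E\Gamma_T(e^{H_\delta})\le e^{CT}$. As in Lemma \ref{lem:confine}, $\E[1/\gamma^N_T]$ and $\E[1/\gamma_T]$ are at most $e^{CT}$.

For any $F$, Jensen's inequality and \eqref{eq:unbiased} give
\begin{equation}\label{eq:jensen}
\Gamma^N_T(F)/\gamma^N_T\le\log\Gamma_T(e^F)-\log\gamma^N_T+\log\Upsilon_F,\qquad\text{where }\Upsilon_F>0,\ \E\Upsilon_F=1.
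\end{equation}
This also holds for $\Gamma_T$ and $\gamma_T$ in place of $\Gamma^N_T$ and $\gamma^N_T$, with $\Upsilon_F=1$.

Apply the exact version to $F_\delta$ and $H_\delta$. This gives
$$\E\log\gamma_T(\theta+\delta)\ge\E\log\gamma_T(\theta)+\delta^*\E S_T-CT|\delta|^2.$$
So $\cL+C|\theta|^2$ is locally convex. By Alexandrov's theorem, at almost every $\theta$ we have $|\cL(\theta+\delta)-\cL(\theta)-\delta^*\nabla\cL(\theta)|\le C|\delta|^2$ for small $\delta$. At such a point, \eqref{eq:jensen} for $F_\delta$ and $H_\delta$, together with Theorem \ref{thm:cutoff}(i), gives
$$\limsup_{T\to\infty}\E\big[\big(\delta^*(T^{-1}S^N_T-\nabla\cL)\big)^+\big]\le\overline{\cE}_N+C|\delta|^2.$$
The same holds for $S_T$ without the term $\overline{\cE}_N$. Take $\delta$ along each coordinate axis, with both signs, and optimize over $|\delta|$. \qed

\section{Proofs for Section \ref{sec:transition}}\label{app:transition}

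\subsection{Formulation}

In this appendix $d=1$, $\sigma=1$, $h=ag$ and $b=-U'$. The function $U$ is smooth and even, $U'$ and $U''$ are bounded, and $U\ge c|x|$. By Girsanov's theorem, the law of the signal on $[0,t]$ has density
\begin{equation}\label{eq:gauge}
\exp\Big\{U(X_0)-U(X_t)-\int_0^t\chi(X_v)dv\Big\},\qquad\chi=\tfrac12(U'^2-U''),
\end{equation}
with respect to Wiener measure. Also $\mathscr{A}e^U=-\chi e^U$.

In the model \eqref{eq:hyp}, $U=\beta\varphi$ with $\varphi(x)=\sqrt{1+x^2}$, and
\begin{equation}\label{eq:chi}
\chi=\bar\kappa-\frac{\beta^2}{2\varphi^2}-\frac{\beta}{2\varphi^3},\qquad\bar\kappa=\frac{\beta^2}{2}.
\end{equation}
So (D2) holds with $V=e^U$ and any $\kappa<\bar\kappa$.

\subsection{Technical Results}

\begin{lem}\label{lem:lower}
In the model \eqref{eq:hyp}, $\cL_R\ge-\bar\kappa-CR^{-2}$ for $R\ge2$. For $n\ge8$ and all $x,y$, locally uniformly in $\theta$,
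$$q_{s,s+n}(x,y)\ge\exp\Big\{U(x)-U(y)-\bar\kappa n-C\Big(\frac{x^2+y^2}{n}+\log n+\max_{s<j\le s+n}\zeta_j\Big)\Big\}.$$
\end{lem}

\begin{proof}
Paths that avoid $(-1,1)$ have weight one, and $\chi\le\bar\kappa$. The first claim follows from \eqref{eq:gauge}, because Brownian motion survives in $(1,R)$ with exponential rate $\pi^2/(2(R-1)^2)$.

For the second, note that for $t\ge1$ and $x',y'\ge2$, Brownian motion killed at $1$ has density at least $ct^{-3/2}e^{-(x'-y')^2/2t}$. Use the first step to move from $x$, by a bounded distance, into $\{|\cdot|\ge2\}$, and the last step in the same way to reach $y$. Use one step in the middle to pass from $\{2\le|\cdot|\le3\}$ on the side of $x$ to the same set on the side of $y$. Bound these three steps by \eqref{eq:gauss}. Bound the two remaining stretches, each of length at least $n/4$, by \eqref{eq:gauge} and the killed density.
\end{proof}

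In particular, for $T\ge2$,
\begin{equation}\label{eq:gammalow}
\log\gamma_T\ge-\bar\kappa T-C\big(\log T+\max\nolimits_{j\le T}\zeta_j\big).
\end{equation}
The maximum is $\mathcal{O}(\log T)$, almost surely and in mean.

The next lemma shows that, for a large gain, the likelihood grows no faster than this even when paths are rewarded for staying near the origin.

\begin{lem}\label{lem:frac}
Let $w\ge0$ be bounded. Suppose that, for some $\bar\kappa>0$ and $\nu\in(0,1/2]$,
$$\chi(x)-w(x)\ge\bar\kappa-\frac{1/4-\nu^2}{2x^2}\qquad(|x|\ge1).$$
Put $F_T=\frac12U(X_T)+\int_0^Tw(X_t)dt$ and $\gamma^w_T=\Gamma_T(e^{F_T})$. There are $K$ and $\tau\in(0,1)$ such that, for every $a\ge K$,
$$\sum_{T\ge1}\E\big[(e^{\bar\kappa T}\gamma^w_T)^\tau\big]<\infty.$$
Consequently $\sup_Te^{\bar\kappa T}\gamma^w_T<\infty$ almost surely, and $\E\log\gamma^w_T\le-\bar\kappa T+C$.
\end{lem}

\begin{proof}
Multiply the weight of each unit segment by $\exp(\bar\kappa+\int w)$. Write the resulting kernel as $\bar O+\bar I_k$, according to whether the segment avoids $(-1,1)$ or enters it. Fix $\tau$ with $(1+\nu)^{-1}<\tau<1$.

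\emph{Step 1: segments that avoid the sensor.} We show that, for some $A$,
\begin{equation}\label{eq:ext}
\bar O^{\,n}(e^{U/2})(x)\le C(1+n)^{-1-\nu}e^{A|x|}\qquad(n\ge0).
\end{equation}
It suffices to treat $n\ge1$ and $x=1+y$ with $y>0$. Let $\varrho_t$ be Brownian motion started at $y$ and killed at $0$. By \eqref{eq:gauge} and the hypothesis, the left side is at most $e^{U(x)}$ times the mean of
$$e^{-c\varrho_n}\exp\Big\{\int_0^n\frac{1/4-\nu^2}{2\varrho_t^2}dt\Big\}.$$
The second factor, multiplied by $(\varrho_n/y)^{1/2+\nu}$, is the density of the law of the Bessel process of index $\nu$ \cite[Ch.~XI]{revuz}. That process has transition density
$$\frac zn\Big(\frac zy\Big)^\nu e^{-(y^2+z^2)/2n}\,\mathrm{I}_\nu\Big(\frac{yz}{n}\Big)\le Cz^{1+2\nu}n^{-1-\nu},$$
since $\mathrm{I}_\nu(v)\le Cv^\nu e^v$. The mean is therefore at most $Cy^{1/2+\nu}n^{-1-\nu}$, which proves \eqref{eq:ext}.

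\emph{Step 2: segments that enter it.} We show that, for every finite measure $\mu$,
\begin{equation}\label{eq:int}
\E\big[(\mu\bar I_ke^{A|\cdot|})^\tau\,\big|\,X^\star\big]\le\varepsilon(a)\,\mu(1)^\tau,\qquad\text{where }\varepsilon(a)\to0\text{ as }a\to\infty.
\end{equation}
Take $k=1$ and $\mu(1)=1$. Put $\Psi=\mu\bar I_1e^{A|\cdot|}$ and $J=\int_0^1g(X_t)dt$. The segment enters $(-1,1)$ exactly when $J>0$, and $\sup_x\sE_x[e^{2A|X_1|};J>0]<\infty$.

Next, $\sup_x\sE_x[\I\{0<J\le\delta\}]\to0$ as $\delta\to0$. By Girsanov's theorem it is enough to check this for Brownian motion. Its running minimum has a bounded density, so $\min_t|X_t|\in[1-\epsilon,1)$ has probability $\mathcal{O}(\epsilon)$, uniformly in $x$. If $\min_t|X_t|<1-\epsilon$, then $J$ is bounded below in terms of $\epsilon$ and the modulus of continuity of the path, whose law does not depend on $x$.

Let $\overline{\E}$ be the expectation under which $Y$ is a Brownian motion, and let $\Omega_a=\{Y_1-Y_0\le\sqrt a\}$. Then $\overline{\E}\Psi\le C$. Under the measure tilted by $G_1$, the increment $Y_1-Y_0$ has law $\mathcal{N}(aJ,1)$. The two preceding bounds and Cauchy--Schwarz show that $\overline{\E}[\Psi;\Omega_a]\to0$, uniformly in $\mu$. For $\tau'\in(\tau,1)$, H\"older's inequality gives
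$$\overline{\E}\Psi^{\tau'}\le\overline{\E}[\Psi;\Omega_a]^{\tau'}+C\,\overline{\E}[\I_{\Omega_a^c}]^{1-\tau'}\to0.$$
Given $X^\star$, the law of the increments of $Y$ on $[0,1]$ has a density with respect to Wiener measure whose moments are bounded by deterministic constants. A second use of H\"older's inequality proves \eqref{eq:int}.

\emph{Step 3: summation.} The quantity $e^{\bar\kappa T}\gamma^w_T$ is the sum, over $j\ge0$ and $n_0+\dots+n_j=T-j$, of the terms
$$\bar O^{\,n_0}\bar I_{k_1}\bar O^{\,n_1}\cdots\bar I_{k_j}\bar O^{\,n_j}(e^{U/2})(x_*),\qquad k_i=n_0+\dots+n_{i-1}+i.$$
Given $X^\star$, the kernels $\bar I_k$ are independent. Apply \eqref{eq:ext} and \eqref{eq:int} alternately, starting from the right and using $e^{U/2}\ge1$. The $\tau$-th moment of the displayed term is then at most $C\varepsilon(a)^j\prod_{i=0}^jC(1+n_i)^{-\tau(1+\nu)}$. As $x^\tau$ is subadditive and $\tau(1+\nu)>1$, the series in the lemma is at most $C\sum_j(C\varepsilon(a))^j$. This is finite for large $a$.
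\end{proof}

Suppose also that $w$ is even and non-increasing on $[0,\infty)$. Then every ancestral line has $F_T\ge\sum_kw(M_k)$, and \eqref{eq:jensen} gives
\begin{equation}\label{eq:key}
\sum_{k\le T}\E w(M_k)\le\E\big[\Gamma^N_T(F_T)/\gamma^N_T\big]\le C-\bar\kappa T-\E\log\gamma^N_T.
\end{equation}

\subsection{Proof of Theorem \ref{thm:threshold}}

Lemma \ref{lem:lower} gives $\cL\ge-\bar\kappa$ and, with \eqref{eq:rates}, the upper bound in (ii). Part (i) is Theorem \ref{thm:fast}. Suppose now that $\cL=-\bar\kappa$. By \eqref{eq:rates}, it remains to show that $\cL-\cL_R\ge e^{-o(R)}$.

Use \eqref{eq:theta} with $V=e^U$ and $\kappa'$ close to $\bar\kappa$. Splitting at the first and last integer times spent in $\sB_\rho$ gives
$$\frac{Q_{0,n}V}{V}\le\vartheta_{0,n}+C_\rho\sum_{0\le s\le t\le n}\vartheta_{0,s}\,\Big(\sup_{\sB_\rho}Q_{s,t}1\Big)\,\vartheta_{t,n}.$$
Fix $\epsilon>0$. By the law of large numbers and Lemmas \ref{lem:conc} and \ref{lem:limit}, with probability tending to one, for all $0\le s\le t\le n$,
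$$\vartheta_{s,t}\le e^{-\kappa'(t-s)+\epsilon n},\qquad\sup\nolimits_{\sB_\rho}Q_{s,t}1\le e^{-\bar\kappa(t-s)+\epsilon n}.$$
Both $\kappa'<\bar\kappa$ and $\epsilon$ are arbitrary. Since $U$ is Lipschitz, \eqref{eq:gauss} gives $q_n(z,y)\le e^{C\zeta_n}V(z)/V(y)$. Therefore, uniformly in $x$ and $y$,
$$q_{0,n}(x,y)\le\exp\{U(x)-U(y)-\bar\kappa n+o_{\mathbb{P}}(n)\}.$$

Take $n=2AR$ for a fixed integer $A$, and let $x,y\in\sB_R$. Apply Lemma \ref{lem:lower} twice. The paths with $X_{n/2}\in(R,R+1)$ contribute at least
$$\exp\{U(x)-U(y)-\bar\kappa n-CR/A-o_{\mathbb{P}}(R)\}$$
to $q_{0,n}(x,y)$, and nothing to $q^R_{0,n}(x,y)$. So for large $R$, with probability at least $1/2$,
$$q_{0,n}\ge(1+e^{-2CR/A})\,q^R_{0,n}\quad\text{on }\sB_R\times\sB_R.$$
In all cases $q_{0,n}\ge q^R_{0,n}$. Multiplying over consecutive intervals of length $n$ and taking expected logarithms gives
$$\cL-\cL_R\ge\frac{1}{4AR}\log(1+e^{-2CR/A}).$$
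As $A$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:slow}}

Take $w=1/(400\varphi^2)$. For $|x|\ge1$ and $\beta\le1/4$, \eqref{eq:chi} gives
$$2x^2(\bar\kappa-\chi+w)\le\beta^2+\beta/\sqrt2+1/200<0.245.$$
So Lemma \ref{lem:frac} applies with $\nu^2=0.005$. The constants in its proof are uniform over $\beta\in[\beta_0,1/4]$, and we take $K$ from that lemma. With \eqref{eq:gammalow} we obtain $\cL=-\bar\kappa$. By Jensen's inequality,
\begin{equation}\label{eq:exactF}
\Gamma_T(F_T)/\gamma_T\le\log(\gamma^w_T/\gamma_T)=\mathcal{O}(\log T),
\end{equation}
almost surely and in mean.

\emph{The drift component.} By It\^o's formula,
\begin{equation}\label{eq:lambda}
\lambda_T^{(1)}=-\int_0^T\varphi'(X_t)dW_t=-\beta T+\varphi(x_*)-\varphi(X_T)+\int_0^T\Big(\frac{\beta}{\varphi^2}+\frac1{2\varphi^3}\Big)(X_t)dt.
\end{equation}
Hence $|\lambda^{(1)}_T+\beta T|\le C(1+F_T)$. By \eqref{eq:exactF}, $S_T^{(1)}=-\beta T+\mathcal{O}(\log T)$, almost surely and in $\mathbb{L}_1$.

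\emph{The gain component.} Put $\mathsf{U}=\int_0^Tg(X_t)dY_t$ and $\mathsf{V}=\int_0^Tg(X_t)^2dt$. Then $G_1\cdots G_T=\exp(a\mathsf{U}-a^2\mathsf{V}/2)$, and $F_T\ge c\mathsf{V}$. Fix $a_0>K$. For small $\delta>0$, set $a_\pm=a_0\pm2\delta\ge K$. For all $|a-a_0|\le\delta$,
$$e^{a\mathsf{U}-a^2\mathsf{V}/2+\delta(|\mathsf{U}|+\mathsf{V})}\le\sum_\pm e^{a_\pm\mathsf{U}-a_\pm^2\mathsf{V}/2+F_T}.$$
Apply Lemma \ref{lem:frac} at $a_\pm$, and \eqref{eq:gammalow}. Almost surely, the mean of $e^{\delta(|\mathsf{U}|+\mathsf{V})}$ under $\Gamma_T/\gamma_T$ grows at most polynomially in $T$, uniformly in these $a$.

Under this law, the $a$-component $s_T(a)$ of the score is the mean of $\mathsf{U}-a\mathsf{V}$. Its derivative $s_T'(a)$ is the variance of $\mathsf{U}-a\mathsf{V}$ minus the mean of $\mathsf{V}$. So there is a finite random variable $D$ such that
\begin{equation}\label{eq:flat}
|s_T(a)|\le D\log(T+1),\qquad|s_T'(a)|\le D\log^2(T+1)\qquad(T\ge1,\ |a-a_0|\le\delta).
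\end{equation}
This completes the proof of (i).

\emph{Proof of (ii).} By Lemma \ref{lem:confine} and Jensen's inequality, $\E\,\varphi(M_k)^{-2}\ge c(\log N)^{-2}$. So \eqref{eq:key} gives $\underline{\cE}_N\ge c(\log N)^{-2}$. The upper bound is in Theorem \ref{thm:threshold}(ii). For the score, \eqref{eq:lambda}, \eqref{eq:key} and \eqref{eq:gammalow} give
$$\beta\sum_{k\le T}\E\,\varphi(M_k)^{-2}-\E\,\varphi(M_T)\ \le\ \E(S^N_T)^{(1)}+\beta T\ \le\ C(\log T+\cE_{T,N}).$$
Divide by $T$, and use $\E S_T^{(1)}=-\beta T+\mathcal{O}(\log T)$.

\emph{Proof of (iii).} The estimate $S^{N,l}_T$ is a convex combination of values of the discretized functional $\lambda_T$. These values are taken along grid paths $(x_j)$ that are assembled from the unit segments of the particles. Along any such path, the $\beta$-component of the functional is
$$-\sum_j\varphi'(x_j)\big(x_{j+1}-x_j+\beta\varphi'(x_j)\Delta_l\big).$$
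Since $\varphi$ is convex, $\varphi'(x_j)(x_{j+1}-x_j)\le\varphi(x_{j+1})-\varphi(x_j)$. Also $\varphi'^2=1-\varphi^{-2}$. Whatever the backward weights are, it follows that
$$(S^{N,l}_T)^{(1)}\ge-\beta T-\varphi(M_T)+\beta\sum_{k\le T}\varphi(M_k)^{-2}.$$
The Euler case of Lemma \ref{lem:confine} and the estimate for $\E S_T^{(1)}$ prove (iii).

\emph{Proof of (iv).} We may assume that $\delta$ is small enough for \eqref{eq:flat}. Summation by parts gives
$$a_n-a_0=\alpha_ns_n(a_{n-1})+\sum_{T<n}\big[\alpha_Ts_T(a_{T-1})-\alpha_{T+1}s_T(a_T)\big].$$
Suppose that $a_0,\dots,a_{n-1}$ lie within $\delta$ of $a_0$. Then $|a_T-a_{T-1}|\le2D\alpha_T\log(T+1)$ for $T<n$, and the $T$-th bracket is bounded in modulus by
$$D(\alpha_T-\alpha_{T+1})\log(T+1)+2D^2\alpha_T^2\log^3(T+1).$$
This is summable because $\varrho>1/2$. Hence $|a_n-a_0|\le C(\alpha D+\alpha^2D^2)$.

On the event that this bound is at most $\delta$, induction keeps every iterate in the interval. The series then converges absolutely, and so $a_n$ converges. Since $D$ does not depend on $\alpha$, the probability of this event tends to one as $\alpha\downarrow0$. \qed

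\subsection{Proof of Theorem \ref{thm:norate}}

Choose a smooth, positive, convex function $\varpi$ on $[0,\infty)$ that decreases to zero so slowly that $\varpi(\log^2N)\ge2\epsilon_N$ for all large $N$. Let $U$ be smooth, even and positive, with $U'=1+\varpi$ on $[1,\infty)$, and set $b=-U'$.

Then $\chi\ge\frac12+\varpi(|x|)$ for $|x|\ge1$, and $\chi\to\frac12$ at infinity. So (D2) holds with $V=e^U$. Lemma \ref{lem:frac} applies with $\bar\kappa=\nu=\frac12$ and $w(x)=\varpi(|x|)$.

Keeping only the paths that stay in $(j,2j)$ after time one, \eqref{eq:gauge} gives
$$\cL\ge-\sup_{(j,2j)}\chi-\frac{\pi^2}{2j^2}.$$
Letting $j\to\infty$ shows that $\cL\ge-\frac12$. For $a\ge K$, \eqref{eq:key} now gives $\underline{\cE}_N\ge\inf_k\E\,\varpi(M_k)$. By Lemma \ref{lem:confine}, $\mathbb{P}(M_k\le\log^2N)\ge\frac12$ for all $k$ once $N$ is large. Therefore $\underline{\cE}_N\ge\epsilon_N$. \qed

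\begin{thebibliography}{99}

\bibitem{aronson}
{\sc Aronson}, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, {\bf 22}, 607--694.

\bibitem{asselah}
{\sc Asselah}, A., {\sc Ferrari}, P. A., {\sc Groisman}, P. \& {\sc Jonckheere}, M. (2016). Fleming--Viot selects the minimal quasi-stationary distribution: the Galton--Watson case. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 52}, 647--668.

\bibitem{atar}
{\sc Atar}, R. \& {\sc Zeitouni}, O. (1997). Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 33}, 697--725.

\bibitem{berard}
{\sc B\'erard}, J. \& {\sc Gou\'er\'e}, J.-B. (2010). Brunet--Derrida behavior of branching-selection particle systems on the line. \emph{Comm. Math. Phys.}, {\bf 298}, 323--342.

\bibitem{beskos}
{\sc Beskos}, A., {\sc Crisan}, D., {\sc Jasra}, A., {\sc Kantas}, N. \& {\sc Ruzayqat}, H. (2020). Score-based parameter estimation for a class of continuous-time state space models. arXiv:2008.07803.

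\bibitem{brunet}
{\sc Brunet}, \'E. \& {\sc Derrida}, B. (1997). Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, {\bf 56}, 2597--2604.

\bibitem{cerou}
{\sc C\'erou}, F., {\sc Del Moral}, P. \& {\sc Guyader}, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 47}, 629--649.

\bibitem{champagnat}
{\sc Champagnat}, N. \& {\sc Villemonais}, D. (2021). Convergence of the Fleming--Viot process toward the minimal quasi-stationary distribution. \emph{ALEA}, {\bf 18}, 1--15.

\bibitem{dedecker}
{\sc Dedecker}, J. \& {\sc Gou\"ezel}, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.}, {\bf 20}, no.~64.

\bibitem{delmoral}
{\sc Del Moral}, P. (2004). \emph{Feynman--Kac Formulae}. Springer: New York.

\bibitem{dds}
{\sc Del Moral}, P., {\sc Doucet}, A. \& {\sc Singh}, S. S. (2015). Uniform stability of a particle approximation of the optimal filter derivative. \emph{SIAM J. Control Optim.}, {\bf 53}, 1278--1304.

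\bibitem{dglt}
{\sc Derrida}, B., {\sc Giacomin}, G., {\sc Lacoin}, H. \& {\sc Toninelli}, F. L. (2009). Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.}, {\bf 287}, 867--887.

\bibitem{douc}
{\sc Douc}, R., {\sc Moulines}, E. \& {\sc Olsson}, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.}, {\bf 24}, 1767--1802.

\bibitem{ekren}
{\sc Ekren}, I. \& {\sc Nadtochiy}, S. (2024). Consistency of MLE in partially observed diffusion models on a torus. arXiv:2412.03380.

\bibitem{giacomin}
{\sc Giacomin}, G. (2007). \emph{Random Polymer Models}. Imperial College Press: London.

\bibitem{groisman}
{\sc Groisman}, P. \& {\sc Jonckheere}, M. (2013). Front propagation and quasi-stationary distributions: the same selection principle? arXiv:1304.4847.

\bibitem{revuz}
{\sc Revuz}, D. \& {\sc Yor}, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer: Berlin.

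\bibitem{surace}
{\sc Surace}, S. C. \& {\sc Pfister}, J.-P. (2019). Online maximum-likelihood estimation of the parameters of partially observed diffusion processes. \emph{IEEE Trans. Automat. Control}, {\bf 64}, 2814--2829.

\bibitem{toninelli}
{\sc Toninelli}, F. L. (2008). Disordered pinning models and copolymers: beyond annealed bounds. \emph{Ann. Appl. Probab.}, {\bf 18}, 1569--1587.

\bibitem{vanhandel}
{\sc van Handel}, R. (2009). Uniform time average consistency of Monte Carlo particle filters. \emph{Stoch. Proc. Appl.}, {\bf 119}, 3835--3861.

\bibitem{whiteley}
{\sc Whiteley}, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, {\bf 23}, 2500--2537.

\end{thebibliography}
\end{document}
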